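# Half a Bit per Example: The Error Exponent of Online Gaussian Linear Regression with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine the best confidence that any online learning algorithm can reach in linear regression with isotropic Gaussian inputs, Gaussian noise and a bounded parameter. The accuracy is fixed, the dimension $d$ tends to infinity, the sample size satisfies $t\gg d$, and the memory is $S$ bits with $d\log t\ll S\ll d^2$. We give a formula for the minimax error exponent in this regime. It equals the exponent of batch least squares if and only if the tolerated error is at most the noise standard deviation. Thus online learning matches batch learning down to failure probability $2^{-t/2}$, and beyond that point matching it takes $\Omega(d^2)$ bits. For detecting a signal, we show that the ratio of the batch and online exponents is unbounded in the signal-to-noise ratio.

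***Index Terms*—** Online learning, least squares, error exponent, memory lower bound, large deviations.

## I. INTRODUCTION

A regression algorithm estimates a function from independent examples $z_k=(x_k,y_k)$, $1\le k\le t$. An *online* algorithm keeps a small state and revises it once per example. A *batch* algorithm may consult the entire sample. The basic question is how much is lost by working online.

Yao [1] studied this question for the kernel gradient method of Smale and Yao [2], followed by averaging [3]. With regularization parameter $\lambda$ and failure probability $\delta$, he gave error bounds of orders $\lambda^{-2}t^{-1/2}\log^{1/2}(1/\delta)$ and $\lambda^{-1}(t\delta)^{-1/2}$. He asked whether the batch dependence on $\lambda$ and $\delta$ can be had simultaneously. Behind this lies a question that does not refer to any one algorithm: *can a learner that stores only a few hypotheses be as reliable as batch learning at every confidence level?*

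We answer it, with exact constants, in the model
$$x\sim N(0,\mathrm{Id}_d),\qquad y=\langle w,x\rangle+\xi,\qquad \xi\sim N(0,1)\ \text{independent of }x. \tag{1}$$
This is the linear kernel, with Gaussian data in place of the bounded data of [1]. When $t\gg d$, batch least squares misses $w$ by $\varepsilon$ or more with probability $e^{-tI(\varepsilon)+o(t)}$, where
$$I(r)=\tfrac12\log(1+r^2).$$
No estimator has a larger minimax exponent.

We define an explicit function $E$ and prove two bounds for $w$ in a fixed ball. The first (Theorem A) gives an online algorithm with $O(d\log t)$ bits whose exponent is arbitrarily close to $E(\varepsilon)$. The second (Theorem B) shows that no algorithm with $o(d^2)$ bits does better as $d\to\infty$. Moreover,
$$E(\varepsilon)=I(\varepsilon)\ \text{ for }\varepsilon\le1,\qquad E(\varepsilon)<I(\varepsilon)\ \text{ for }\varepsilon>1 .$$
Since $I(1)=\frac12\log 2$, the two modes of learning separate at half a bit of confidence per example. For testing $w=0$ against $\|w\|\ge\varepsilon$, they separate at every $\varepsilon$: the batch exponent is $\varepsilon^2/2$ and the online exponent is $I(\varepsilon)$ (Theorem C).

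The reason is that a small memory cannot reliably record how informative the early examples were in a direction whose importance emerges only later.

Earlier work falls into two groups. The first concerns gradient methods. High-probability bounds for averaged linear recursions appear in [4], [5], and large deviations of stochastic approximation are studied in [6], [7]. Van Parys [8] finds the optimal failure exponent for convex optimization with a noisy subgradient oracle. These works do not bound learners that see whole examples.

The second group concerns memory, and goes back to Hellman and Cover [9]. Error exponents under data compression were studied by Ahlswede and Csiszár [10]. Memory lower bounds are known for parity learning [11], sparse regression [12], and regression on worst-case streams [13]. The closest work is that of Sharan, Sidford and Valiant [14]. They show that subquadratic memory slows down Gaussian regression when the noise is exponentially small in $d$; a stronger bound for exact measurements is given in [15]. These two results concern constant failure probability and essentially noiseless labels. We know of no earlier determination of the error exponent of (1) under a memory constraint.

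Our proofs borrow block Krylov subspaces [16], maximized likelihoods from universal coding [17], Chernoff's geometric mixtures [18], and Frieze's combination of the second moment method with concentration [19]. The new steps are Theorem 3.1 and Lemma 5.1.

Section II states the results. Section III proves an inequality for nested subspaces, from which Section IV derives Theorem A. Section V bounds likelihood ratios under a memory constraint, and Section VI proves the remaining results. Section VII lists open problems. Elementary estimates are in the appendix.

## II. MAIN RESULTS

Fix $\varepsilon>0$ and $R\ge2\varepsilon$. The letter $C$ denotes positive constants that depend only on $\varepsilon$ and $R$ and may change from line to line. We write $\mathbb P_w$ and $\mathbb E_w$ for probability and expectation under (1). For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. For noise variance $\sigma^2$, replace $\varepsilon,R$ by $\varepsilon/\sigma,R/\sigma$.

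A *learner with $S$ bits* has states $M_k\in\{0,1\}^S$, with $M_0$ fixed and
$$M_k=T_k(M_{k-1},z_k,\omega).$$
Its output $\hat w$ is a function of $(M_t,\omega)$. The random seed $\omega$ is independent of the data and is not charged to the memory. All maps are measurable and otherwise arbitrary, and they may depend on $t,d,\varepsilon,R$. Put
$$\delta(t,d,S)=\inf_{\text{learners}}\ \sup_{\|w\|\le R}\mathbb P_w\{\|\hat w-w\|\ge\varepsilon\}.$$
The value $S=\infty$ stands for arbitrary estimators.

For $r>0$ and $\beta\in[0,1]$, let
$$G_r(\beta)=\min_{s\ge0}\left\{\frac{1+\beta}2I(r+s)+\frac{1-\beta}2I(r-s)\right\}.$$
By Lemma A.1, exactly one $\beta_r\in[0,1)$ satisfies $G_r(\beta_r)=I(r\sqrt{1-\beta_r^2})$. Define
$$E(r)=I\Big(r\sqrt{1-\beta_r^2}\Big)=G_r(\beta_r). \tag{2}$$

### A. Upper Bound with Nearly Linear Memory

**Theorem A.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta,\varepsilon,R$, with the following property. For all $d\ge1$ and $t\ge C_\eta d$, some deterministic learner with at most $C_\eta d\log t$ bits satisfies*
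$$\sup_{\|w\|\le R}\mathbb P_w\{\|\hat w-w\|\ge\varepsilon\}\le e^{-t(E(\varepsilon)-\eta)} .$$

The proof is in Section IV.

*Remark 2.1:* The number of vectors stored does not depend on $d$ or $t$. In our construction it is exponential in $\eta^{-2}$.

### B. Lower Bound for All Online Algorithms

**Theorem B.** *For all $t\ge d\ge1$ and all finite $S$,*
$$\delta(t,d,S)\ge\exp\left\{-t\left[E(\varepsilon)+C\Big(\frac{S+d}{d^2}\Big)^{1/8}\right]\right\}.$$

The proof is in Section VI.

*Remark 2.2:* The bound covers every implementation of the averaging process of [1] in finite precision, whatever the step sizes and weights. It equally covers momentum, clipping and sketching methods. Any learner with failure probability at most $e^{-t(E(\varepsilon)+\eta)}$ on the whole ball needs $S\ge(\eta/C)^8d^2-d$.

### C. Comparison with Batch Learning

Consider sequences $(t,d,S)$ with
$$d\to\infty,\qquad \frac td\to\infty,\qquad \frac S{d\log t}\to\infty,\qquad \frac S{d^2}\to0 . \tag{3}$$

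**Corollary 2.3.** *Under (3),*
$$-\frac1t\log\delta(t,d,S)\to E(\varepsilon),\qquad -\frac1t\log\delta(t,d,\infty)\to I(\varepsilon).$$
*The two limits are equal if and only if $\varepsilon\le1$.*

*Remark 2.4:* By (2), at equal exponents the online error radius is $(1-\beta_\varepsilon^2)^{-1/2}$ times the batch radius. This factor tends to infinity with $\varepsilon$. Measured in sample size the loss is modest: $E/I\ge\frac12$ always, and $E/I\to1$ as $\varepsilon\to\infty$. These claims follow from Lemma A.1-4.

In detection, the loss in sample size is unbounded. Let the learner output "accept" or "reject", subject to $\mathbb P_0\{\text{reject}\}\le\frac12$. Let $\delta^\circ(t,d,S)$ be the infimum over such learners of $\sup_{\varepsilon\le\|w\|\le R}\mathbb P_w\{\text{accept}\}$.

**Theorem C.** *Under (3),*
$$-\frac1t\log\delta^\circ(t,d,S)\to\frac12\log(1+\varepsilon^2),\qquad -\frac1t\log\delta^\circ(t,d,\infty)\to\frac{\varepsilon^2}2 .$$

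## III. NESTED SUBSPACES IN HILBERT SPACES

The algorithm of Section IV monitors a growing subspace. The following deterministic inequality converts that growth into the exponent $E$. Write $J(u)=\frac12\log(1+u)$, so that $I(r)=J(r^2)$. On $[0,\infty)$ the function $J$ is increasing, concave and subadditive.

**Theorem 3.1.** *Let $P_1,\dots,P_m$ be the orthogonal projections onto closed subspaces $V_1\subseteq\dots\subseteq V_m$ of a real Hilbert space. Let $\pi$ be a finitely supported probability measure with mean $c$, carried by the sphere of center $c$ and radius $r>0$. Then there is a probability measure $\tilde\pi$ on the support of $\pi$ such that, for $W\sim\tilde\pi$ and every $j$,*
$$\Gamma_j:=J\big(\tilde{\mathbb E}\|P_jW-\tilde{\mathbb E}P_jW\|^2\big)+\tilde{\mathbb E}J\big(\|W-P_jW\|^2\big)\ge E(r).$$

*Proof:* Put $\beta=\beta_r$, $\alpha=(1+\beta)/2$, $u_0=(1-\beta^2)r^2$ and $E=E(r)=J(u_0)$.

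*Choice of $\tilde\pi$.* Call $w$ *far at time $j$* if $\|w-P_jw\|^2>u_0$, and *near* otherwise. Let $\theta(w)$ count the times at which $w$ is far. Since the subspaces are nested, $w$ is far at time $j$ exactly when $\theta(w)\ge j$.

Splitting one atom if necessary, write $\pi=\frac12(\pi_++\pi_-)$, where $\pi_\pm$ are probability measures and every value of $\theta$ on the support of $\pi_+$ is at least every value on the support of $\pi_-$. At each time, either all points of $\pi_+$ are far or all points of $\pi_-$ are near. Set
$$\tilde\pi=\alpha\pi_++(1-\alpha)\pi_- .$$
We regard the sign $\pm$ as part of the random outcome, and write $\mathbb E_\pm$ for expectation under $\pi_\pm$.

*Preliminary identities.* Fix $j$. Put $o=\tilde{\mathbb E}P_jW$, $s=\|o-c\|$, and
$$u=\|W-P_jW\|^2,\qquad v=\|P_jW-o\|^2,\qquad x=u+v=\|W-o\|^2 .$$
Then $x\in[x_-,x_+]$, where $x_\pm=(r\pm s)^2$. The mean of $x$ under $\pi$ is $r^2+s^2=(x_-+x_+)/2$. Hence for some $q\in[0,1]$,
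$$\mathbb E_+x=qx_++(1-q)x_-,\qquad \mathbb E_-x=qx_-+(1-q)x_+ . \tag{4}$$
The definition (2) and a direct computation give
$$\alpha J(x_+)+(1-\alpha)J(x_-)\ge E,\qquad \bar x:=\alpha x_-+(1-\alpha)x_+=u_0+(s-\beta r)^2\ge u_0 . \tag{5}$$

By Jensen's inequality and subadditivity, $\Gamma_j\ge\tilde{\mathbb E}J(x)$. This finishes the proof if $x_-\ge u_0$. Otherwise $x_-<u_0<x_+$. Let $\chi$, $\chi_+$ and $\chi_-$ be the affine functions that agree with $J$ on $\{x_-,x_+\}$, $\{u_0,x_+\}$ and $\{x_-,u_0\}$ respectively. All three are increasing. By (4) and (5),
$$\alpha\chi_+(\mathbb E_+x)+(1-\alpha)\chi(\mathbb E_-x)\ge qE+(1-q)\chi_+(\bar x)\ge E, \tag{6}$$
$$\alpha\chi(\mathbb E_+x)+(1-\alpha)\chi_-(\mathbb E_-x)\ge qE+(1-q)\chi_-(\bar x)\ge E. \tag{7}$$

*Case 1: all points of $\pi_+$ are far.* Under $\pi_+$ we have $x\in[u_0,x_+]$, so $J(x)\ge\chi_+(x)$. Under $\pi_-$ we have $J(x)\ge\chi(x)$. Thus (6) gives $\Gamma_j\ge E$.

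*Case 2: all points of $\pi_-$ are near.* Let $k_+$ and $k_-$ be the slopes of $\chi$ and $\chi_-$. By concavity, $0<k_+\le k_-$. Let $k$ equal $k_\pm$ under $\pi_\pm$, and put $u'=\min(u,x_-)$. Since $u\le x_+$ under $\pi_+$ and $u\le u_0$ under $\pi_-$,
$$J(u)\ge J(u')+k(u-u').$$
We always have $u'+v\ge x_-$. Hence $h:=\tilde{\mathbb E}(u'+v)\ge x_-\ge u'$, and
$$J(\tilde{\mathbb E}v)+\tilde{\mathbb E}J(u')\ge\tilde{\mathbb E}\big[J(h-u')+J(u')\big]\ge J(h).$$
It follows that $\Gamma_j\ge J(h)+\tilde{\mathbb E}[k(u-u')]$. If $h\ge u_0$, we are done. Otherwise $h\in[x_-,u_0]$, so
$$J(h)\ge J(x_-)+k_-(h-x_-)\ge J(x_-)+\tilde{\mathbb E}[k(u'+v-x_-)].$$
Therefore $\Gamma_j\ge J(x_-)+\tilde{\mathbb E}[k(x-x_-)]$. This is the left side of (7). ∎

## IV. AN ONLINE ALGORITHM AND PROOF OF THEOREM A

### A. The Algorithm

The parameters are an integer $m\ge1$ and a level $a<E(\varepsilon)$. Put
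$$n=\lfloor t/m\rfloor,\qquad L_0=\big(2+\sqrt{2I(\varepsilon)}\big)^2,\qquad L=(1+R)L_0+1 .$$
Assume $n\ge d+1$ and $t\ge(1+R)^2L_0$. Divide the first $mn$ examples into $m$ consecutive blocks of length $n$. Let $A_j$ and $b_j$ be the averages of $xx^{\mathsf T}$ and $yx$ over block $j$.

Start with $V_1=\{0\}$. At the beginning of block $j$, the stored vectors determine a subspace $V_j$, its projection $P_j$, and an orthonormal basis of $V_j$ by Gram–Schmidt.

During the block, keep running sums of $yx$ and of $\langle x,e\rangle x$ for each basis vector $e$. Round each coordinate of each summand to the nearest multiple of $t^{-2}$. If an example has $\|x\|>t$ or $|y|>t$, record an overflow and skip the rest of the block.

Without overflow, the sums give a vector $\tilde b_j$ and a matrix $\tilde A_j$ vanishing on $V_j^\perp$, with
$$\|\tilde b_j-b_j\|\le1/t,\qquad\|\tilde A_j-A_jP_j\|\le1/t . \tag{8}$$
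Call the block *regular* if there is no overflow and $\|\tilde A_j\|,\|\tilde b_j\|\le L$. After a regular block, set
$$V_{j+1}=V_j+\tilde A_jV_j+\mathbb R\tilde b_j . \tag{9}$$
After an irregular block, set $V_{j+1}=V_j$.

All sums are retained. Since $\dim V_j\le2^{j-1}-1$, fewer than $2^m$ vectors are stored. They occupy $O(2^md\log t)$ bits.

To define the output, let $\Theta_j$ be the set of pairs $(\mu,\Sigma)$ such that $\mu\in V_j$, $\|\mu\|\le R$, and $\Sigma$ is positive semidefinite with range in $V_j$ and trace at most $R^2$. On $\Theta_j$ put
$$\ell_j(\mu,\Sigma)=\tfrac12\log\det(\mathrm{Id}+\Sigma)+\langle\mu,b_j\rangle-\tfrac12\operatorname{tr}\big(A_j(\mu\mu^{\mathsf T}+\Sigma)\big).$$
Define $\tilde\ell_j$ in the same way from $\tilde A_j,\tilde b_j$. A regular block gives each $w$ with $\|w\|\le R$ the score
$$\psi_j(w)=\max_{\Theta_j}\tilde\ell_j-\tilde\ell_j(P_jw,0)+I(\|w-P_jw\|).$$
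An irregular block gives the constant score $\psi_j(w)=I(\varepsilon)$. The output $\hat w$ is the center of the smallest ball containing the compact set
$$\mathscr K=\Big\{w:\ \|w\|\le R,\ \ \frac1m\sum_{j=1}^m\psi_j(w)\le a\Big\}.$$
If $\mathscr K$ is empty, the output is $0$.

### B. Analysis

**Lemma 4.1.** *For every data sequence, each $w\in\mathscr K$ satisfies $\|\hat w-w\|<\varepsilon$.*

*Proof:* Suppose the smallest ball has radius $r\ge\varepsilon$. Its center lies in the convex hull of the points of $\mathscr K$ on its boundary, since otherwise a small shift of the center would reduce the radius. Thus Theorem 3.1 applies and gives a law $\tilde\pi$ on $\mathscr K$.

For a regular block, let $(\mu,\Sigma)\in\Theta_j$ be the mean and covariance of $P_jW$ under $\tilde\pi$. Then
$$\tilde\ell_j(\mu,\Sigma)-\tilde{\mathbb E}\,\tilde\ell_j(P_jW,0)=\tfrac12\log\det(\mathrm{Id}+\Sigma)\ge J(\operatorname{tr}\Sigma).$$
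Hence $\tilde{\mathbb E}\psi_j(W)\ge\Gamma_j\ge E(r)\ge E(\varepsilon)$, by Lemma A.1-2. Irregular blocks also have scores at least $E(\varepsilon)$. Averaging over $j$ contradicts $a<E(\varepsilon)$. ∎

**Lemma 4.2.** *For $\|w\|\le R$,*
$$\mathbb P_w\{w\notin\mathscr K\}\le(Ct)^{m4^m}\exp\{-mn(a-C/\sqrt m)\}.$$

*Proof:* Condition on the blocks before $j$. Put $u=P_jw$ and $h=w-u$. For fixed $(\mu,\Sigma)\in\Theta_j$, define
$$F(\mu,\Sigma)=\ell_j(\mu,\Sigma)-\ell_j(u,0)+I(\|h\|)-\langle h,b_j-A_ju\rangle .$$
On block $j$,
$$\frac1n\log\frac{d\mathbb P_w}{d\mathbb P_0}=\ell_j(u,0)+\langle h,b_j-A_ju\rangle-\tfrac12\langle h,A_jh\rangle .$$
Change measure to $\mathbb P_0$, and integrate first over the labels and then over the inputs. This gives
$$\mathbb E_we^{nF(\mu,\Sigma)}=\left(\frac{(1+\|h\|^2)\det(\mathrm{Id}+\Sigma)}{\det(\mathrm{Id}+\Sigma+hh^{\mathsf T})}\right)^{n/2}=1, \tag{10}$$
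because $h\perp V_j$.

Equip $\Theta_j$ with the sum of the norm of $\mu$ and the trace norm of $\Sigma$. It is bounded by $R+R^2$ in a space of dimension at most $4^m$. So it has a $1/t$-net $\mathscr N_j\subseteq\Theta_j$ of size at most $(Ct)^{4^m}$, determined by the earlier blocks.

Suppose block $j$ is regular. Then $\tilde\ell_j$ is $C$-Lipschitz on $\Theta_j$. By (9), the vector $\tilde b_j-\tilde A_ju$ lies in $V_{j+1}$, and its norm is at most $L'=(1+R)L$. With $\Delta_j=\|(P_{j+1}-P_j)w\|$, it follows that
$$|\langle h,\tilde b_j-\tilde A_ju\rangle|\le L'\Delta_j .$$
Together with (8), this yields
$$\psi_j(w)-L'\Delta_j\le\max_{\mathscr N_j}F+C/t . \tag{11}$$

The inputs and noises of the block form an $n\times(d+1)$ standard Gaussian matrix. If its squared norm is at most $nL_0$, the block is regular. By Lemma A.2, an irregular block therefore has conditional probability at most $e^{-nI(\varepsilon)}$. Combining this with (10) and (11),
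$$\mathbb E_w\big[e^{n(\psi_j(w)-L'\Delta_j)}\mid\text{earlier blocks}\big]\le1+e^C|\mathscr N_j|\le(Ct)^{4^m}.$$

The vectors $(P_{j+1}-P_j)w$ are mutually orthogonal, so $\sum_j\Delta_j\le R\sqrt m$. Iterate the conditional bound over $j$ and apply Markov's inequality. ∎

*Proof of Theorem A:* We may assume $\eta<E(\varepsilon)$. Take $a=E(\varepsilon)-\eta/3$, and choose $m$ so that $C/\sqrt m\le\eta/3$ in Lemma 4.2. By Lemma 4.1, failure implies $w\notin\mathscr K$. Since $mn\ge t-m$, its probability is at most
$$(Ct)^{m4^m}e^{mE(\varepsilon)}e^{-t(E(\varepsilon)-2\eta/3)}.$$
For $t\ge C_\eta d$ with $C_\eta$ large, the assumptions on $n$ and $t$ hold and the prefactor is at most $e^{t\eta/3}$. ∎

*Remark 4.3:* One may instead take $m=1$, $V_1=\mathbb R^d$ and any $a<I(\varepsilon)$. Then $\Delta_1=0$, the net has size at most $(Ct)^{d+d^2}$, and Lemma 4.1 holds with $\pi$ in place of $\tilde\pi$. So $O(d^2\log t)$ bits suffice for the batch exponent when $t\gg d^2\log t$.

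## V. LIKELIHOOD RATIOS UNDER A MEMORY CONSTRAINT

Under $\mathbb P_0$, each example supplies on average $\|w\|^2/2$ units of log-likelihood against $w$. We show that in a typical direction a learner with $o(d^2)$ bits retains at most about $I(\|w\|)$ of them.

Write a block of $n$ examples as $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$, where $2n\le d$. Its likelihood ratio with respect to $\mathbb P_0$ is
$$L_w=\exp\{\langle y,Xw\rangle-\tfrac12\|Xw\|^2\}.$$
Define
$$\mathscr G=\big\{\|X\|\le3\sqrt d,\ \ \|X\|_F\le\sqrt{nd}+\sqrt n,\ \ \|y\|\le2\sqrt n\big\}.$$
By Lemma A.2, $\mathbb P_0(\mathscr G^c)\le3e^{-n/2}$. In this section $v$ is uniform on the unit sphere of $\mathbb R^d$.

**Lemma 5.1.** *Let $\mathscr C\subseteq\mathscr G$ be measurable with $\mathbb P_0(\mathscr C)=e^{-\ell}>0$. Put*
$$Z(w)=\frac{\mathbb P_w(\mathscr C)}{\mathbb P_0(\mathscr C)},\qquad\zeta=\frac\ell{nd}+\frac nd+\frac1n .$$
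*Then for $|r|\le R$,*
$$\mathbb E_v\big(-\log Z(rv)-nI(r)\big)_+\le Cn(\zeta^{1/4}+\zeta^{1/2}).$$

*Proof:* By symmetry, assume $r\ge0$. Let $\mu=\mathbb P_0(\cdot\mid\mathscr C)$, so that $Z(w)=\mathbb E_\mu L_w$. Put $Z_0(w)=\mathbb E_\mu e^{-\|Xw\|^2/2}$. Let $g$ be standard Gaussian in $\mathbb R^d$, and set $w_g=rg/\sqrt d$. We use throughout that $I$ is $\frac12$-Lipschitz and that $n\sqrt\zeta\ge1$.

*1. First moment.* Gaussian integration and the concavity of $J$ give
$$\mathbb E_gZ_0(w_g)=\mathbb E_\mu\det\Big(\mathrm{Id}+\frac{r^2}dXX^{\mathsf T}\Big)^{-1/2}\ge\mathbb E_\mu e^{-nI(r\|X\|_F/\sqrt{nd})}\ge e^{-nI(r)-Cn\sqrt\zeta}. \tag{12}$$

*2. Second moment.* Stack two independent copies of $X$ into a $2n\times d$ matrix $Y$ with singular values $\sigma_1,\dots,\sigma_{2n}$. Put $H=\sum_i|\sigma_i/\sqrt d-1|$. Then
$$\mathbb E_gZ_0(w_g)^2=\mathbb E_{\mu\otimes\mu}e^{-\sum_iI(r\sigma_i/\sqrt d)}\le e^{-2nI(r)}\,\mathbb E_{\mu\otimes\mu}e^{rH/2}.$$
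By Lemma A.2-3, $H$ is Lipschitz in the Frobenius norm with constant $\sqrt{2n/d}\le1$. For standard Gaussian $Y$,
$$\mathbb EH\le\big(2n\,\mathbb E\|YY^{\mathsf T}/d-\mathrm{Id}\|_F^2\big)^{1/2}=2n\sqrt{(2n+1)/d}\le4n\sqrt\zeta .$$
Under $\mu\otimes\mu$, the law of $Y$ has density at most $e^{2\ell}$ with respect to the Gaussian law. Gaussian concentration therefore gives, for $x\ge0$,
$$(\mu\otimes\mu)\big\{H\ge4n\sqrt\zeta+\sqrt{8n\ell/d}+x\big\}\le e^{-x^2/2}.$$
Since $\sqrt{n\ell/d}\le n\sqrt\zeta$, we conclude that
$$\mathbb E_gZ_0(w_g)^2\le e^{-2nI(r)+Cn\sqrt\zeta}. \tag{13}$$

*3. A set of good directions.* By (12), (13) and the Paley–Zygmund inequality, $Z_0(w_g)$ is at least half its mean with probability at least $e^{-Cn\sqrt\zeta}$. Also $Z(w)+Z(-w)\ge2Z_0(w)$, because $\cosh\ge1$. As $g$ is symmetric,
$$\mathbb P_g\big\{-\log Z(w_g)\le nI(r)+Cn\sqrt\zeta\big\}\ge e^{-Cn\sqrt\zeta}. \tag{14}$$

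*4. Concentration.* Put
$$\Phi_w=\|y-Xw\|^2+5n-\|y\|^2,\qquad U(w)=\big(5n-2\log Z(w)\big)^{1/2}.$$
On $\mathscr G$ we have $\Phi_w\ge\|y-Xw\|^2+n$. Since $e^{-U^2/2}=\mathbb E_\mu e^{-\Phi_w/2}$, the function $U$ is positive and smooth.

Let $\mu_w$ have density $e^{(U^2-\Phi_w)/2}$ with respect to $\mu$. Its relative entropy is nonnegative, so $\mathbb E_{\mu_w}\Phi_w\le U^2$. Consequently
$$U\|\nabla U\|=\|\mathbb E_{\mu_w}X^{\mathsf T}(Xw-y)\|\le3\sqrt d\,(\mathbb E_{\mu_w}\Phi_w)^{1/2}\le3\sqrt d\,U .$$
Thus $U$ is $3\sqrt d$-Lipschitz, and $g\mapsto U(w_g)$ is $3R$-Lipschitz.

Let $u_*=(5n+2nI(r))^{1/2}$. Comparing (14) with the Gaussian bound on the lower tail gives
$$\mathbb E_gU(w_g)\le u_*+C\sqrt n\,\zeta^{1/4}.$$
The variance of $U(w_g)$ is at most $9R^2$. With $v=g/\|g\|$,
$$|U(rv)-U(w_g)|\le3R\,\big|\|g\|-\sqrt d\big|,$$
and $\mathbb E(\|g\|-\sqrt d)^2\le2$. Hence $D=(U(rv)-u_*)_+$ satisfies $\mathbb ED^2\le Cn\sqrt\zeta$. The lemma follows from
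$$-\log Z(rv)-nI(r)=\tfrac12\big(U(rv)^2-u_*^2\big)\le u_*D+\tfrac12D^2 .\qquad∎$$

We now chain the blocks. Put
$$\kappa=\frac{S+d}{d^2},\qquad n=\big\lceil\sqrt{S+d}\,\big\rceil ,$$
and assume $\kappa\le1/16$. Then
$$n\le2d\sqrt\kappa\le d/2,\qquad 1/n\le d^{-1/2}\le\sqrt\kappa . \tag{15}$$

Let $t_1$ be a multiple of $n$, and divide the first $t_1$ examples into blocks of length $n$. The *transcript* of a learner records three things: the seed, the state after each block, and the position and contents of every block outside $\mathscr G$. Let $\Lambda_w$ be the likelihood ratio of the transcript under $\mathbb P_w$ with respect to $\mathbb P_0$.

**Proposition 5.2.** *If $\kappa\le1/16$ and $|r|\le R$, every learner with $S$ bits satisfies*
$$\mathbb E_v\mathbb E_0\big(-\log\Lambda_{rv}-t_1I(r)\big)_+\le Ct_1\kappa^{1/8}.$$

*Proof:* Condition on the transcript before a given block. The next state partitions $\mathscr G$ into at most $2^S$ cells, which do not depend on $v$. On a cell $\mathscr C$, the conditional likelihood ratio of the next transcript entry is $\mathbb P_w(\mathscr C)/\mathbb P_0(\mathscr C)$. Outside $\mathscr G$ it is $L_w$. The ratio $\Lambda_w$ is the product of these factors over the blocks.

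The entropy bound
$$\sum_{\mathscr C}\mathbb P_0(\mathscr C)\log\frac1{\mathbb P_0(\mathscr C)}\le S+1$$
and (15) give $\sum_{\mathscr C}\mathbb P_0(\mathscr C)\zeta_{\mathscr C}\le4\sqrt\kappa$. By Lemma 5.1 and Jensen's inequality, the cells contribute at most $Cn\kappa^{1/8}$ to the expected excess over $nI(r)$. By Cauchy–Schwarz, $\mathscr G^c$ contributes at most $Cne^{-n/4}\le Cn\kappa^{1/8}$. Sum over the blocks. ∎

## VI. PROOFS OF THEOREM B, COROLLARY 2.3 AND THEOREM C

### A. Proof of Theorem B

Put $\beta=\beta_\varepsilon$, $\alpha=(1+\beta)/2$ and $E=E(\varepsilon)$. Let $s\in[0,\varepsilon]$ attain the minimum in $G_\varepsilon(\beta)$. For a unit vector $v$, to be chosen below, let
$$w_\pm=(s\pm\varepsilon)v,\qquad I_\pm=I(\varepsilon\pm s).$$
Both parameters have norm at most $R$, and they are $2\varepsilon$ apart. By (2), $\alpha I_++(1-\alpha)I_-=E$.

Let $p_\pm$ be the density of one example under $w_\pm$. Gaussian integration gives
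$$\int p_+^\alpha p_-^{1-\alpha}=\big(1+(1-\beta^2)\varepsilon^2\big)^{-1/2}=e^{-E}.$$
So $\nu=e^Ep_+^\alpha p_-^{1-\alpha}$ is a probability density. Under $\nu$, the variable $\langle x,v\rangle$ is $N(0,e^{-2E})$. Given $x$, the label is Gaussian with variance $1$ and mean $\langle\alpha w_++(1-\alpha)w_-,x\rangle$. The divergences $D_\pm=\mathbb E_\nu\log(\nu/p_\pm)$ therefore satisfy
$$\alpha D_++(1-\alpha)D_-=E,\qquad D_--D_+=2\beta\varepsilon^2e^{-2E}.$$

If $\beta=0$, take $\tau=0$. If $\beta>0$, then $E<I(\varepsilon)$ forces $s>0$, so $I_+>I_-$. In that case choose $\tau\in(0,1)$ with $\tau(I_+-I_-)=(1-\tau)(D_--D_+)$. In both cases,
$$\tau I_\pm+(1-\tau)D_\pm=E\quad\text{for both signs}. \tag{16}$$

Assume first that $\kappa\le1/16$. Put $t_1=n\lfloor\tau t/n\rfloor$ and $t_2=t-t_1$. Let $\mathbb Q$ generate the first $t_1$ examples from $\mathbb P_0$ and the last $t_2$ independently from $\nu$.

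Add the bounds of Proposition 5.2 for $r=s\pm\varepsilon$, and fix $v$ for which the sum is at most its average. By Markov's inequality, there is a transcript event of $\mathbb Q$-probability at least $\frac12$ on which, for both signs,
$$\log\Lambda_{w_\pm}\ge-t_1I_\pm-Ct\kappa^{1/8}.$$
Under $\nu$, the variables $\log(\nu/p_\pm)$ have variance at most $C$. By Chebyshev's inequality, there is an independent event of probability at least $\frac12$ on which, for both signs,
$$\sum_{k>t_1}\log\frac{p_\pm(z_k)}{\nu(z_k)}\ge-t_2D_\pm-C\sqrt t .$$

The output is a function of the transcript and the last $t_2$ examples. It is always at distance at least $\varepsilon$ from one of $w_\pm$. For one of the signs, the failure event thus meets the two events above in $\mathbb Q$-probability at least $\frac18$. Changing measure and using (16),
$$\max_\pm\mathbb P_{w_\pm}\{\|\hat w-w_\pm\|\ge\varepsilon\}\ge\tfrac18\exp\big\{-tE-C(t\kappa^{1/8}+\sqrt t+n)\big\}.$$
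By (15) and $t\ge d$, each of $1$, $\sqrt t$ and $n$ is at most $2t\sqrt\kappa$. This proves the theorem for $\kappa\le1/16$.

The same change of measure with $t_1=0$, $s=0$ and $\nu\propto\sqrt{p_+p_-}$ uses no memory restriction. It gives
$$\delta(t,d,\infty)\ge\tfrac14e^{-tI(\varepsilon)-C\sqrt t}. \tag{17}$$
After enlarging $C$, this covers the case $\kappa>1/16$. ∎

### B. Proof of Corollary 2.3

The first limit follows from Theorems A and B. The threshold is Lemma A.1-3.

For the second limit, (17) gives one direction. For the other, take ordinary least squares with design matrix $X$. Given $X$, its error is $N(0,(X^{\mathsf T}X)^{-1})$. By Lemma A.2-4, the squared error is distributed as $\chi^2_d/\chi^2_{t-d+1}$, with independent numerator and denominator. For $0<\theta<1$, the exponential Markov inequality bounds the failure probability by
$$(1-\theta)^{-d/2}(1+\theta\varepsilon^2)^{-(t-d+1)/2}.$$
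Let $t/d\to\infty$ and then $\theta\uparrow1$. ∎

### C. Proof of Theorem C

Let $A$ and $b$ be the averages of $xx^{\mathsf T}$ and $yx$ over all $t$ examples. Then
$$\frac{d\mathbb P_w}{d\mathbb P_0}=\exp\big\{t\langle w,b\rangle-\tfrac t2\langle w,Aw\rangle\big\}. \tag{18}$$
Under $\mathbb P_0$ and (3), both $\|b\|$ and $\|A-\mathrm{Id}\|$ tend to zero in probability. This follows from $\mathbb E_0\|b\|^2=d/t$ and Lemma A.2. Fix $\eta\in(0,1)$.

*Online test.* Accumulate a rounded version $\tilde b$ of $b$ as in Section IV, using $O(d\log t)$ bits. Accept if there is no overflow and $\|\tilde b\|\le\eta$. Then $\mathbb P_0\{\text{reject}\}\to0$. For large $t$ and $\varepsilon\le\|w\|\le R$, (18) gives
$$\mathbb P_w\{\text{accept}\}\le e^{2t\eta R}\,\mathbb E_0e^{-t\langle w,Aw\rangle/2}\le e^{-t(I(\varepsilon)-2\eta R)} .$$

*Online converse.* Apply Proposition 5.2 with $r=\varepsilon$ and $t_1=n\lceil t/n\rceil$, letting the learner ignore the extra examples. For some $v$, there is a transcript event of $\mathbb P_0$-probability at least $\frac34$ on which $\Lambda_{\varepsilon v}\ge e^{-tI(\varepsilon)-o(t)}$. Acceptance has $\mathbb P_0$-probability at least $\frac12$. Hence
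$$\mathbb P_{\varepsilon v}\{\text{accept}\}\ge\tfrac14e^{-tI(\varepsilon)-o(t)}.$$

*Batch test.* Accept if $\|b\|\le\eta$ and $\|A-\mathrm{Id}\|\le\eta$. Again $\mathbb P_0\{\text{reject}\}\to0$. By (18), the probability of acceptance under any alternative is at most $\exp\{t\eta R-t(1-\eta)\varepsilon^2/2\}$.

*Batch converse.* Fix $w$ with $\|w\|=\varepsilon$. By Chebyshev's inequality, (18) is at least $e^{-t\varepsilon^2/2-C\sqrt t}$ with $\mathbb P_0$-probability at least $\frac34$. Intersect this event with acceptance, as above.

Letting $\eta\downarrow0$ completes the proof. ∎

## VII. CONCLUSION AND OPEN PROBLEMS

In isotropic Gaussian regression, one formula gives the minimax error exponent for every memory size in the regime (3). It equals the batch exponent up to half a bit per example and is strictly smaller afterwards. Within that regime, more memory does not change the exponent.

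We have not treated other input laws or the infinite-dimensional kernels of [1]. It is open how the threshold depends on the spectrum of the kernel and on $\lambda$. Also open are the exponent when $S$ is a fixed multiple of $d^2$, and whether one learner with subquadratic memory can attain $E(\varepsilon)$ for all $\varepsilon$ simultaneously.

## APPENDIX A: ELEMENTARY AND GAUSSIAN ESTIMATES

**Lemma A.1.** *The following hold for $r>0$.*

1. *The minimum in $G_r(\beta)$ is attained in $[0,r]$, and $\beta_r\in[0,1)$ exists and is unique.*
2. *$E$ is nondecreasing.*
3. *$E(r)=I(r)$ if and only if $r\le1$.*
4. *$E(r)\ge\frac{1+\beta_r}2I(r)$, and $\beta_r\to1$ as $r\to\infty$.*

*Proof:* 1. Both $I(r+s)$ and $I(r-s)$ increase for $s\ge r$, so the minimum is attained in $[0,r]$. Thus $G_r$ is continuous. It is nondecreasing because $I(r+s)\ge I(r-s)$. Moreover $G_r(0)\le I(r)=G_r(1)$, while $I(r\sqrt{1-\beta^2})$ decreases strictly from $I(r)$ to $0$. The two curves meet exactly once, and not at $\beta=1$.

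2. By part 1,
$$E(r)=\max_{\beta\in[0,1]}\min\big\{G_r(\beta),\,I(r\sqrt{1-\beta^2})\big\}.$$
Substituting $s=r\theta$ in $G_r$ shows that both entries are nondecreasing in $r$.

3. Equality holds exactly when $G_r(0)=I(r)$. Now
$$\big(1+(r+s)^2\big)\big(1+(r-s)^2\big)=(1+r^2)^2+2s^2(1-r^2)+s^4 .$$
This is minimized at $s=0$ if and only if $r\le1$.

4. The inequality follows from $I(r+s)\ge I(r)$. Taking $s=r$ gives $E(r)\le\frac{1+\beta_r}2I(2r)$. If $\beta_r$ stayed bounded away from $1$ along a sequence $r\to\infty$, then (2) would give $E(r)=\log r+O(1)$. This contradicts the preceding bound. ∎

**Lemma A.2** (standard facts).

1. *[20] If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$. For $x\ge0$, each of the events $\pm(F-\mathbb EF)\ge x$ has probability at most $e^{-x^2/(2L^2)}$.*
2. *[21] Let $X$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. For $x\ge0$, each of the events $\sigma_{\max}(X)>\sqrt p+\sqrt q+x$ and $\sigma_{\min}(X)<\sqrt p-\sqrt q-x$ has probability at most $e^{-x^2/2}$.*
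3. *[22] The ordered singular values of two matrices of the same size satisfy $\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2$.*
4. *[23] For $X$ as in part 2 and any fixed unit vector $v$, the variable $1/\langle v,(X^{\mathsf T}X)^{-1}v\rangle$ has law $\chi^2_{p-q+1}$.*

## REFERENCES

[1] Y. Yao, "On complexity issue of online learning algorithms," manuscript. A version appeared in *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] S. Smale and Y. Yao, "Online learning algorithms," *Found. Comput. Math.*, vol. 6, 2006.

[3] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[4] W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan, "On linear stochastic approximation: Fine-grained Polyak-Ruppert and non-asymptotic concentration," arXiv:2004.04719, 2020.

[5] A. Durmus, E. Moulines, A. Naumov, and S. Samsonov, "Finite-time high-probability bounds for Polyak-Ruppert averaged iterates of linear stochastic approximation," arXiv:2207.04475, 2022.

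[6] D. Bajovic, D. Jakovetic, and S. Kar, "Large deviations rates for stochastic gradient descent with strongly convex functions," arXiv:2211.00969, 2022.

[7] H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu, "A weak convergence approach to large deviations for stochastic approximations," arXiv:2502.02529, 2025.

[8] B. P. G. van Parys, "A stochastic subgradient method with optimal failure exponent," arXiv:2609.37425, 2026.

[9] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[10] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[12] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[13] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

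[14] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[15] OpenAI, "Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[16] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[17] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[18] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[19] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

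[22] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

[23] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
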